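# How Far Can a Wrong Pairing Outscore the Right One? Limits of Information-Vendi as a Relevance Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information-Vendi score was introduced to measure how relevant generated samples are to their prompts. We test it in the most favorable setting, where prompts and outputs share one embedding space and one kernel. A *perfect* model returns each prompt's own embedding, and a *scrambled* model returns the same $n$ outputs in another order. We show that the perfect model always scores at least as high if and only if the entropy order $\alpha\in(0,\infty)$ is an integer greater than one. At the standard order $\alpha=1$, scrambling multiplies the score by at most $n^{1/4}$, and Gaussian-kernel examples attain $n^{1/4-o(1)}$. In these examples the perfect model scores $n^{o(1)}$, and almost every scrambled output is orthogonal to its prompt. Over all normalized kernels, the optimal exponent is $1/2$ for $\alpha<1$, and is $1/\alpha-1/2$ for $\alpha=\frac32,\frac53,\frac74,\ldots$. We determine it within a factor of two on the rest of $(1,2)$.

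## 1 Introduction

Jalali et al. (2026) factor the Vendi diversity score of a prompt-based generative model into two terms. Conditional-Vendi is read as the diversity added by the model, and Information-Vendi as the relevance of the outputs to the prompts. They support the second reading by showing that the score falls when outputs are replaced at random, and they present it as a more flexible counterpart of CLIPScore. Their theorems do not address structured mismatches. We ask how strong a guarantee against such mismatches is possible.

Information-Vendi sees only pairwise similarities, so it cannot always *strictly* prefer the correct pairing. One can still ask that no rearrangement of perfect outputs be rated above the perfect outputs themselves. Shannon mutual information, CLIPScore and centered kernel alignment all have this property.

Information-Vendi can fail it by a polynomial factor. Let $\gamma(\alpha)$ be the smallest exponent such that, for every normalized kernel shared by prompts and outputs, rearranging $n$ perfect outputs multiplies the score by at most $n^{\gamma(\alpha)}$. We prove the following.

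| Order $\alpha$ | Exponent $\gamma(\alpha)$ |
|---|---|
| $0<\alpha<1$ | $1/2$ |
| $1$ | $1/4$, also for Gaussian kernels alone |
| $2-1/s$, for $s=2,3,\ldots$ | $1/\alpha-1/2$ |
| other $\alpha\in(1,2)$ | within a factor two of $1/\alpha-1/2$, tending to $1/4$ as $\alpha\downarrow1$ |
| $2,3,4,\ldots$ | $0$ |
| other $\alpha>2$ | positive, at most $1/(4\alpha(\alpha-1))$ |

Our contributions are:

- A Gaussian-kernel example that is extremal at order one, and the exact region of attainable score pairs on a logarithmic scale.
- A Cauchy–Schwarz inequality for Hadamard products of kernel matrices in Schatten norms of order $1<\alpha<2$, sharp up to a constant at infinitely many orders.
- A classification of the orders at which the correct pairing is always optimal, valid for both general and Gaussian kernels.

## 2 Related Work

**Entropy-based evaluation of generative models:** The Vendi score is due to Friedman & Dieng (2023), and matrix-based mutual information to Giraldo et al. (2014). The theory in Jalali et al. (2026) concerns finite-sample convergence and aggregation over prompt clusters. Wu & Farnia (2026) apply the conditional score to language models. We are not aware of earlier sharp bounds on the gain from a wrong pairing.

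**Re-pairing and alignment scores:** Skean et al. (2023) train representations by comparing the matrix-based information of the true pairing with that of random pairings, at order $1.01$. Weng et al. (2026) empirically study wrong pairings for kernel alignment between different encoders. Our two sides use the same embedding, so the failure comes from the score alone.

**Sumset and matrix inequalities:** For translation-invariant kernels, Hadamard products correspond to sums of independent random variables. Our order-one upper bound is a matrix form of the submodularity argument of Kaimanovich & Vershik (1983); see also Tao (2010). The new part at that order is its sharpness. Lemma 1 is a noncommutative relative of the inequalities between additive energies in Schoen & Shkredov (2013). One construction uses the hyper-reguli of finite geometry (André, 1954; Ostrom, 1993) and the Sidon set of Lindström (1969). Inequality (2), without its dimension factor, is of a type that Zhan conjectured for unitarily invariant norms. The sign argument in Theorem 3 follows the counterexamples to the Hardy–Littlewood majorant property and their matrix versions by Peller and Simon (see Simon, 1981).

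## 3 Preliminaries

### 3.1 Kernel matrices and scores

A *kernel matrix* is a real positive semidefinite (PSD) matrix with unit diagonal, or equivalently a matrix of cosine similarities. It is *Gaussian* if its entries are $\exp(-\|t_i-t_j\|^2/2\sigma^2)$ for some Euclidean points $t_i$. Write $H_\alpha(K)$ for the order-$\alpha$ Rényi entropy of the eigenvalues of $K/\operatorname{Tr}K$. We use $\odot$ for the entrywise product and $\|\cdot\|_\alpha$ for the Schatten norm. Given output and prompt kernel matrices $K_X,K_T$, the Vendi and Information-Vendi scores are
$$\mathrm{Vendi}_\alpha(X)=e^{H_\alpha(K_X)},\qquad \mathrm{IV}_\alpha(X;T)=e^{H_\alpha(K_X)+H_\alpha(K_T)-H_\alpha(K_X\odot K_T)}.$$
Conditional-Vendi is the first divided by the second.

### 3.2 Standard entropy facts

If $A,B$ are the Gram matrices of unit vectors $u_i,v_i$, then $\frac1nA\odot B$ has the same nonzero eigenvalues as the joint covariance $\frac1n\sum_i(u_i\otimes v_i)(u_i\otimes v_i)^\top$. We use four facts about kernel matrices.

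- **(F1)** $H_\alpha$ is nonincreasing in $\alpha$, at most the logarithm of the rank, and additive under Kronecker products. Kronecker products of Gaussian matrices are Gaussian.
- **(F2)** $H_\alpha(A\odot B)\ge H_\alpha(A)$ (Giraldo et al., 2014).
- **(F3)** $H_1(A\odot B\odot C)+H_1(C)\le H_1(A\odot C)+H_1(B\odot C)$. This is strong subadditivity (Lieb & Ruskai, 1973) for the joint covariance. Taking $C$ to be all ones gives $H_1(A\odot B)\le H_1(A)+H_1(B)$.
- **(F4)** For a convex combination of $N$ kernel matrices, $0\le H_1(\sum p_jA_j)-\sum p_jH_1(A_j)\le\log N$.

## 4 The Gain from a Wrong Pairing at Order One

Let $K$ be the kernel matrix of prompts $t_1,\ldots,t_n$. For a permutation $\pi$, the model $x_i=t_{\pi(i)}$ has output kernel matrix $K^\pi=[K_{\pi(i)\pi(j)}]$. All these models have the same Vendi score. Write $\mathrm{IV}_\alpha(\pi)$ for their Information-Vendi scores, and define
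$$R_\alpha(K,\pi)=\frac{\mathrm{IV}_\alpha(\pi)}{\mathrm{IV}_\alpha(\mathrm{id})}=e^{H_\alpha(K\odot K)-H_\alpha(K\odot K^\pi)},\qquad \gamma(\alpha)=\sup_{n\ge2,\,K,\,\pi}\frac{\log R_\alpha(K,\pi)}{\log n}.$$
Kronecker powers preserve the last ratio, so $\gamma$ also describes arbitrarily large $n$. These scores equal the population scores for uniformly drawn prompts, so sampling error plays no part.

**Theorem 1.** *(a) For all kernel matrices $K_X,K_T$,*
$$\mathrm{IV}_1(X;T)^2\le \mathrm{Vendi}_1(X)\cdot\mathrm{IV}_1(T;T).\tag{1}$$
*Moreover, $R_1(K,\pi)\le n^{1/4}$ for all $K,\pi$.*

*(b) For every $\varepsilon>0$ and bandwidth $\sigma$, there are arbitrarily large prompt sets and permutations $\pi$ such that, under the Gaussian kernel,*
$$n^{1/2-\varepsilon}\le\mathrm{Vendi}_1\le n^{1/2+\varepsilon},\qquad \mathrm{IV}_1(\mathrm{id})\le n^{\varepsilon},\qquad \mathrm{IV}_1(\pi)\ge n^{1/4-\varepsilon}.$$
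*The embeddings have equal norms, and $\langle t_i,t_{\pi(i)}\rangle=0$ for all but $\varepsilon n$ indices. In particular, $\gamma(1)=1/4$.*

A model that ignores its prompt has population score $1$. Thus the perfect model in (b) has almost the smallest possible exponent, while the scrambled model has almost the largest that (1) allows. On this scale there are no further constraints.

**Corollary 1.** *Let $V=\mathrm{Vendi}_1>1$. Over all kernel matrices, or over Gaussian ones alone, the closure of the set of pairs $(\log_V\mathrm{IV}_1(\mathrm{id}),\log_V\mathrm{IV}_1(\pi))$ is*
$$\{(x,y):0\le x\le1,\ 0\le y\le(1+x)/2\}.$$

## 5 Dependence on the Entropy Order

Strong subadditivity is unavailable at other orders, and the exponent changes.

**Theorem 2.** *Over all kernel matrices, the following hold.*

*(a) If $0<\alpha<1$, then $\gamma(\alpha)=1/2$.*

*(b) If $1<\alpha<2$ and $s=\lceil 1/(2-\alpha)\rceil$, then*
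$$\frac1{2s\alpha}\ \le\ \gamma(\alpha)\ \le\ \min\Big\{\frac{2-\alpha}{2\alpha},\ \frac14+\frac{3(\alpha-1)}{2\alpha}\Big\}.$$
*If $\alpha=2-1/s$, the bounds coincide, and $R_\alpha\ge n^{\gamma(\alpha)}/16$ is attained for infinitely many $n$.*

*(c) If $\alpha\ge2$ has fractional part $\theta$, then $\gamma(\alpha)\le\frac{\theta(1-\theta)}{\alpha(\alpha-1)}$.*

Since $s(2-\alpha)<2$, the bounds in (b) differ by less than a factor of two. The main step in (b) is the inequality
$$\|A\odot B\|_\alpha\le n^{(1-\frac1\alpha)(\frac1\alpha-\frac12)}\sqrt{\|A\odot A\|_\alpha\,\|B\odot B\|_\alpha}\qquad(1<\alpha<2)\tag{2}$$
for $n\times n$ kernel matrices. We first prove it, with a small loss, when a symmetry group acts irreducibly on the features. Tensor powers create such symmetry for arbitrary matrices and remove the loss.

**Theorem 3.** *If $\alpha\in\{2,3,\ldots\}$, then $R_\alpha(K,\pi)\le1$ for all $K,\pi$. For every other $\alpha\in(0,\infty)$, there is $c>0$ such that Gaussian kernel matrices attain $R_\alpha\ge n^c$ for infinitely many $n$.*

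All proofs appear in Appendix A.

## 6 Extremal Examples

**Transposed tables, for order one.** Fix $k\ge2$ and a prime $q>k^2$. For $1\le i\le k^2$, let $u_i=(1,i,\ldots,i^{k-1})^\top\in\mathbb F_q^k$. Any $k$ of these vectors are independent. The prompts are the $n=q^{k^2}$ matrices $M\in\mathbb F_q^{k\times k}$, embedded as concatenated one-hot vectors:
$$t_M=\rho\,(e_{Mu_1},\ldots,e_{Mu_{k^2}}),\qquad e^{-\rho^2/\sigma^2}=1-\tfrac1{2k}.$$
The scrambled model is $\pi(M)=M^\top$.

The Gaussian kernel behaves like a test of about $k/2$ random column combinations of $M$. Two such tests determine nearly all of $M$. A column test and a row test overlap in a quarter of the table, and Information-Vendi rewards this overlap.

**Two families of subspaces, for $1<\alpha<2$.** Let $S$ be a subset of an $\mathbb F_2$-vector space with $n$ elements and a fixed dot product. Set
$$K_S(z,z')=\frac1{|S|}\sum_{\xi\in S}(-1)^{\xi\cdot(z+z')}.$$
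The eigenvalues of $\frac1nK_S\odot K_{S'}$ are the probabilities of $\xi+\xi'$, for independent uniform $\xi\in S$ and $\xi'\in S'$. If $S'=\Phi S$ for an invertible linear map $\Phi$, then $K_{S'}=K_S^\pi$ with $\pi=\Phi^\top$.

For $m$ a power of two and $i\in\mathbb F_m$, put $\tau_i=(i,i^3)$. If $i\ne j$, then $\tau_i+\tau_j$ is nonzero and determines $\{i,j\}$, because $i^3+j^3=(i+j)^3+ij(i+j)$.

Take $s$ as in Theorem 2, $q$ a power of two, and $Q=q^s$. Let $m$ be the least power of two with $m\ge Q^{\alpha-1}$. Then $m\le q^{s-1}\le(Q-1)/(q-1)$, so we can choose distinct nonzero $(q-1)$th powers $\lambda_i\in\mathbb F_Q$ for $i\in\mathbb F_m$. In $\mathbb F_Q^2\times\mathbb F_m^2$, define
$$S=\{(x,\lambda_ix,\tau_i)\},\qquad S'=\{(x,\lambda_ix^q,\tau_i)\},\qquad x\in\mathbb F_Q,\ i\in\mathbb F_m.\tag{3}$$
The invertible $\mathbb F_2$-linear map $(x,y,\tau)\mapsto(x^q,y,\tau)$ sends $S'$ to $S$. Hence $K_{S'}$ is a scrambled copy of $K_S$.

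## 7 Conclusion

With a shared kernel, Information-Vendi is guaranteed to be maximized by the correct pairing exactly at the integer orders above one. At order one, the square-root bound (1) has the best possible exponents, even for Gaussian kernels. Our examples are worst-case constructions and do not show how often the failure occurs with learned embeddings. We have not determined the exact exponent at non-integer $\alpha>1$ outside $\{2-1/s\}$, or the exact Gaussian exponent at any non-integer order.

## A Proofs

### A.1 Proof of Theorem 1

**(a)** By (F2) and (F3),
$$H_1(K_T\odot K_T)+H_1(K_X)\le H_1(K_T\odot K_T\odot K_X)+H_1(K_X)\le2H_1(K_T\odot K_X).$$
This rearranges to (1). Now take $K_T=K$ and $K_X=K^\pi$. Subadditivity gives $H_1(K^\pi)=H_1(K)\ge\frac12H_1(K\odot K)$. Therefore $H_1(K\odot K^\pi)\ge\frac34H_1(K\odot K)$, and
$$\log R_1\le\tfrac14H_1(K\odot K)\le\tfrac14\log n.$$

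**(b)** Use the transposed tables. Let $I\subseteq\{1,\ldots,k^2\}$ contain each index independently with probability $1/(2k)$. Let $E_I(M,M')$ indicate that $(M-M')u_i=0$ for all $i\in I$. Then
$$K(M,M')=\big(1-\tfrac1{2k}\big)^{\#\{i:\,Mu_i\ne M'u_i\}}=\mathbb E\,E_I(M,M').$$
With $I'$ an independent copy of $I$, it follows that
$$K\odot K=\mathbb E\,E_{I\cup I'},\qquad K\odot K^\pi=\mathbb E[E_I\odot E_{I'}^\pi].$$
Each matrix in these averages indicates that $D=M-M'$ lies in a subspace. If the subspace has codimension $c$, the matrix consists of $q^c$ equal all-ones blocks and has entropy $c\log q$.

Put $r(I)=\min(|I|,k)/k$. The codimension for $E_I$ is $k^2r(I)$. For $E_I\odot E_{I'}^\pi$, the conditions are $Du_i=0$ for $i\in I$ and $u_j^\top D=0$ for $j\in I'$. Their solutions are the bilinear forms on two quotient spaces, and so have dimension $k^2(1-r(I))(1-r(I'))$.

Each average has at most $4^{k^2}$ terms. By (F4), as $q\to\infty$, the entropies of $K$, $K\odot K$ and $K\odot K^\pi$, divided by $\log n$, tend to
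$$\mathbb E\,r(I),\qquad \mathbb E\,r(I\cup I'),\qquad 1-(1-\mathbb E\,r(I))^2.$$
The variables $|I|$ and $|I\cup I'|$ are binomial with means $k/2$ and $k-\frac14$. As $k\to\infty$, the three limits therefore tend to $\frac12$, $1$ and $\frac34$. This gives the three score estimates.

Finally, $t_M\perp t_{M^\top}$ unless $(M-M^\top)u_i=0$ for some $i$. Each of these is a nontrivial linear condition on $M$, so the exceptional fraction is at most $k^2/q$. ∎

### A.2 Proof of Corollary 1

Facts (F2) and (F3) give $x,y\in[0,1]$, and (1) gives $y\le(1+x)/2$. Kronecker products average the pairs with weights $\log V$, so the closure is convex. It remains to obtain the four corners.

Theorem 1 gives $(0,\frac12)$ in the limit, and the same prompts with $\pi=\mathrm{id}$ give $(0,0)$. Take prompts $(a,a,b,b)$ with $\|a-b\|\to\infty$. The outputs $(a,a,b,b)$ give $(1,1)$, and the outputs $(a,b,a,b)$ give $(1,0)$. ∎

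### A.3 Proof of Theorem 2(a) and 2(c)

**Upper bound in (a).** On PSD matrices, $Z(P)=\operatorname{Tr}P^\alpha$ is monotone, concave and subadditive (McCarthy, 1967, for the last property). Let $r=\lceil\sqrt n\rceil$. Split $K=K_1+K_2$ spectrally, with $K_1$ carrying the $r$ largest eigenvalues $\mu_1\ge\dots\ge\mu_r$.

We have $K\odot K_1=\sum_{j\le r}D_jKD_j$ for diagonal matrices $D_j$ whose squares sum to at most the identity. Hence
$$Z(K\odot K_1)\le\sum_{j\le r}Z(K^{1/2}D_j^2K^{1/2})\le r^{1-\alpha}Z(K).$$
Also $\operatorname{Tr}K_2\le\mu_r^{1-\alpha}Z(K)$ and $\mu_r^\alpha\le Z(K)/r$, so
$$Z(K\odot K_2)\le n^{1-\alpha}(\operatorname{Tr}K_2)^\alpha\le(n/r)^{1-\alpha}Z(K).$$
Thus $Z(K\odot K)\le3n^{(1-\alpha)/2}Z(K)$. Applying this to $K^{\otimes N}$ and letting $N\to\infty$ removes the factor $3$. By (F2),
$$\log R_\alpha\le H_\alpha(K\odot K)-H_\alpha(K)\le\tfrac12\log n.$$

**Lower bound in (a).** Let $A=K_S$ for $S=\{\tau_i\}\subset\mathbb F_m^2$, and let $J$ be the all-ones matrix of the same size. Take $K=A\oplus J$, so $n=2m^2$, and let $\pi$ swap the blocks. Then $K\odot K^\pi=A\oplus A$ has rank $2m$. The matrix $\frac1nK\odot K$ has at least $\binom m2$ eigenvalues equal to $m^{-2}$, so its entropy is at least $2\log m-O_\alpha(1)$. Hence $R_\alpha=\Omega_\alpha(\sqrt n)$.

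**Part (c).** For an integer $k\ge2$, expand $\operatorname{Tr}(A\odot B)^k$ over closed walks of length $k$. Cauchy–Schwarz gives
$$H_k(A\odot B)\ge\tfrac12\big(H_k(A\odot A)+H_k(B\odot B)\big).\tag{4}$$
Let $k=\lfloor\alpha\rfloor$ and $h_p=H_p(K\odot K)$. Concavity of $p\mapsto(p-1)H_p$ and (4) give
$$(\alpha-1)H_\alpha(K\odot K^\pi)\ge(1-\theta)(k-1)h_k+\theta k\,h_{k+1}.$$
Here $h_k\ge h_\alpha$, and monotonicity of Schatten norms gives $\frac k{k+1}h_{k+1}\ge\frac{\alpha-1}\alpha h_\alpha$. The right side is therefore at least $\big(\alpha-1-\theta(1-\theta)/\alpha\big)h_\alpha$. Since $h_\alpha\le\log n$, the bound follows. ∎

### A.4 Proof of the lower bound in Theorem 2(b)

Use the sets (3), so $n=Q^2m^2$, and put $\beta=\alpha-1$. Let $U_i=\{(x,\lambda_ix)\}$ and $U_j'=\{(x,\lambda_jx^q)\}$.

Since $\lambda_i/\lambda_j$ is a $(q-1)$th power, $\lambda_ix=\lambda_jx^q$ has exactly $q$ solutions. Thus $|U_i+U_j'|=Q^2/q$ for all $i,j$. It follows that $|S+S'|\le n/q$ and
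$$H_\alpha(K_S\odot K_{S'})\le\log(n/q).$$

In contrast, $U_i\oplus U_j=\mathbb F_Q^2$ for $i\ne j$. The sum of two independent uniform elements of $S$ has three kinds of atoms.

- Atoms with $i\ne j$ have probability $2/n$ each.
- Nonzero atoms with $i=j$ have probability $Q/n$ each, and total mass at most $1/m$.
- Zero has probability $n^{-1/2}$.

The sum of the $\alpha$th powers of these probabilities is at most
$$(2/n)^\beta+m^{-1}(Q/n)^\beta+n^{-\alpha/2}\le4n^{-\beta},$$
using $m\ge Q^\beta$ and $\alpha<2$. Therefore $R_\alpha\ge4^{-1/\beta}q$.

Since $n\le4q^{2s\alpha}$, letting $q\to\infty$ gives $\gamma(\alpha)\ge1/(2s\alpha)$. If $\alpha=2-1/s$, then $n=q^{2s\alpha}$ exactly and $\beta\ge\frac12$, which gives the constant $1/16$. ∎

### A.5 Proof of the upper bounds in Theorem 2(b)

Put $\delta=1-1/\alpha$, so that $H_\alpha(C)=-\delta^{-1}\log\|C\|_\alpha$ when $\operatorname{Tr}C=1$. For kernel matrices $A,B$ indexed by a set $\Omega$, write
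$$\bar H=\tfrac12\big(H_\alpha(A\odot A)+H_\alpha(B\odot B)\big).$$
Call $(A,B)$ *$L$-homogeneous* if both of the following hold.

- A finite group acts transitively on $\Omega$, with at most $L$ orbits on $\Omega^2$.
- $A$ and $B$ are Gram matrices of unit vectors $u_\omega\in\mathbb R^a$ and $v_\omega\in\mathbb R^b$ that are equivariant under irreducible real orthogonal representations of the group.

The invariant $\Omega\times\Omega$ matrices form an algebra of dimension at most $L$. Hence $A\odot A$, $B\odot B$ and $A\odot B$ each have at most $L$ distinct eigenvalues. The spectral projections of their joint covariances commute with the group. A partial trace of such a projection is symmetric and invariant, and is therefore a scalar matrix by irreducibility.

**Lemma 1.** *For an $L$-homogeneous pair and $g=1/\alpha-1/2$,*
$$H_\alpha(A\odot B)\ge(1-g)\bar H-2\log L.$$

*Proof.* Let $C=\mathbb E_\omega(u_\omega\otimes u_\omega)(u_\omega\otimes u_\omega)^\top$. Write $C=\sum_P\lambda_PP$ over its distinct nonzero eigenvalues, and let $r_P=\operatorname{rank}P$. The entry $C_{jk,lm}$ is symmetric in all four indices, so
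$$\|C\|_2^2=\sum_{P,P'}\lambda_P\lambda_{P'}\,\Sigma(P,P'),\qquad \Sigma(P,P')=\sum_{j,k,l,m}P_{jk,lm}P'_{jl,km}.$$
Cauchy–Schwarz gives $|\Sigma(P,P')|\le(r_Pr_{P'})^{1/2}$.

For a second bound, identify vectors in the range of $C$ with symmetric $a\times a$ matrices. Let $\{Y\}$ and $\{Z\}$ be orthonormal bases of the ranges of $P$ and $P'$. The sum $\sum Y^2$ is a partial trace of $P$, so it is $r_P/a$ times the identity. The same holds for $P'$. Hence
$$|\Sigma(P,P')|=\Big|\sum_{Y,Z}\operatorname{Tr}(YZYZ)\Big|\le\sum_{Y,Z}\operatorname{Tr}(Y^2Z^2)=\frac{r_Pr_{P'}}a.$$
The geometric mean of the two bounds, with weights $1-2g$ and $2g$, is $a^{-2g}(r_Pr_{P'})^{1/\alpha}$. Therefore
$$\|C\|_2\le a^{-g}\sum_P\lambda_Pr_P^{1/\alpha}\le La^{-g}\|C\|_\alpha.$$
Take logarithms, and use $2\delta=1-2g$ and $2\log a\ge H_\alpha(C)$. This gives
$$H_2(A\odot A)\ge(1-g)H_\alpha(A\odot A)-2\log L.$$
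The same holds for $B$. Now combine $H_\alpha(A\odot B)\ge H_2(A\odot B)$ with (4). ∎

**Lemma 2.** *For an $L$-homogeneous pair and $g=\frac14+\frac32\delta$,*
$$H_\alpha(A\odot B)\ge(1-g)\bar H-O_\alpha(\log 2L).$$

*Proof.* Let $C'$ be the joint covariance of $u_\omega\otimes v_\omega$. Choose its spectral summand $\lambda P$ of largest $\alpha$-norm. Put $r=\operatorname{rank}P$ and $w=\lambda r$. Then $\|C'\|_\alpha\le Lwr^{-\delta}$, so
$$\log r+\delta^{-1}\log(1/w)\le H_\alpha(A\odot B)+\delta^{-1}\log L.\tag{5}$$

On $\mathbb R^a\otimes\mathbb R^b\otimes\mathbb R^a$, let $P_1$ and $P_2$ be copies of $P$ on factors $(1,2)$ and $(3,2)$. Set $G=P_1P_2$. Fix $\omega$, drop it from the notation, and let $\psi=u\otimes v\otimes u$. View $Y=P(u\otimes v)$ as an $a\times b$ matrix. Transitivity gives $u^\top Yv=w$, so
$$\langle\psi,G\psi\rangle=\|Y^\top u\|^2\ge w^2.$$

Let $M$ be the partial trace of $G^\top G+GG^\top$ over the middle factor. The partial trace of $P$ onto $\mathbb R^b$ is $r/b$ times the identity. Thus $\operatorname{Tr}M=2\operatorname{Tr}(P_1P_2)=2r^2/b$. Let $\Pi$ be the spectral projection of $M$ for eigenvalues above $w^4/16$. Then
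$$\operatorname{rank}\Pi\le32r^2/(bw^4).$$

Write $\psi=\psi_0+\psi_1$, where $\psi_0$ results from applying $\Pi$ to the outer factors. The vector $\psi_1$ is the product of $v$ and a vector $z\in\ker\Pi$ of norm at most one. Hence
$$\|G\psi_1\|^2+\|G^\top\psi_1\|^2\le z^\top Mz\le w^4/16.$$
Since $G$ is a contraction,
$$w^2\le\langle\psi_0,G\psi_0\rangle+\langle\psi,G\psi_1\rangle+\langle G^\top\psi_1,\psi_0\rangle\le\|\psi_0\|^2+w^2/2.$$
Averaging over $\omega$ gives $\operatorname{Tr}(\Pi C)\ge w^2/2$, with $C$ as in Lemma 1. Hölder's inequality then gives $\|C\|_\alpha\ge\frac12w^2(\operatorname{rank}\Pi)^{-\delta}$. Using (5),
$$\begin{aligned}H_\alpha(A\odot A)+\log b&\le2\log r+(4+2/\delta)\log(1/w)+O_\alpha(1)\\&\le(2+4\delta)H_\alpha(A\odot B)+O_\alpha(\log2L).\end{aligned}$$
Substitute $\log b\ge\frac12H_\alpha(B\odot B)$ and average with the inequality obtained by exchanging $A$ and $B$. The left side becomes $\frac32\bar H$. The lemma follows from $3/(4+8\delta)\ge\frac34-\frac32\delta$. ∎

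**Removing homogeneity.** Let $g$ be the exponent in either lemma. Since $\bar H\le\log|\Omega|$, every $L$-homogeneous pair satisfies
$$\|A\odot B\|_\alpha\le(2L)^{O_\alpha(1)}\,|\Omega|^{g\delta}\sqrt{\|A\odot A\|_\alpha\|B\odot B\|_\alpha}.\tag{6}$$
This remains true if $A$ and $B$ are multiplied by nonnegative scalars.

Now let $A,B$ be arbitrary $n\times n$ kernel matrices, and put $A'=A^{\otimes N}$, $B'=B^{\otimes N}$. Both are invariant under permutations of the $N$ coordinates. This action has at most $L=(N+1)^{n^2}$ orbits on pairs of indices, and hence at most $L$ orbits on indices.

For a PSD matrix $W$, we have $\|W\|_\alpha\le\sum_\Omega\|W_\Omega\|_\alpha$, where $W_\Omega$ is the principal block on the orbit $\Omega$. To see this, apply the triangle inequality to $W=\sum_\Omega W^{1/2}\mathbf 1_\Omega W^{1/2}$, where $\mathbf 1_\Omega$ is the coordinate projection.

Fix an orbit and split the eigenspaces of $A'_\Omega$ into orthogonal irreducible subspaces. This writes $A'_\Omega=\sum_iA_i$, with each $A_i$ a nonnegative multiple of the projection onto one such subspace. These projections are invariant and linearly independent, so there are at most $L$ of them. Each is the Gram matrix of its own columns, which are equivariant and have equal norms. Decompose $B'_\Omega=\sum_jB_j$ in the same way. Then (6) applies to every pair $(A_i,B_j)$.

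By the Schur product theorem, $A_i\odot A_i\preceq(A'\odot A')_\Omega$. Thus $\|A_i\odot A_i\|_\alpha\le\|A\odot A\|_\alpha^N$, and likewise for $B_j$. Summing over $\Omega,i,j$ gives
$$\|A\odot B\|_\alpha^N\le L^3(2L)^{O_\alpha(1)}\,n^{Ng\delta}\big(\|A\odot A\|_\alpha\|B\odot B\|_\alpha\big)^{N/2}.$$
Take $N$th roots and let $N\to\infty$. Since $L$ is polynomial in $N$, we obtain
$$H_\alpha(A\odot B)\ge\bar H-g\log n.$$
With $g$ from Lemma 1, this is (2). Taking $A=K$ and $B=K^\pi$ proves both upper bounds. ∎

### A.6 Proof of Theorem 3

Integer orders above one follow from (4), and order one follows from Theorem 1. For non-integer $\alpha$, put $\beta=\alpha-1$ and $\ell=\max(2,\lceil\alpha\rceil)$. Then $\beta\binom\beta\ell<0$.

For small $\rho>0$, let $W$ have unit diagonal and off-diagonal entries
$$W_{ij}=\rho^{((i-j)^2+1)/2},\qquad 0\le i,j\le\ell.$$
This is the Gaussian kernel matrix of a rescaling of the points $(i,e_i/\sqrt2)$. These points are affinely independent, so small changes to their squared distances remain Euclidean. Let $W(z)$ be obtained by multiplying the entries $W_{0\ell}=W_{\ell0}=\kappa$ by $e^z$. It is Gaussian for small $|z|$.

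Expand $W^\beta$ in the binomial series about the identity, and expand each power over walks. A step of length $j$ contributes the exponent $(j^2+1)/2\ge j$, with equality only at $j=1$. The unique leading walk from $0$ to $\ell$ is therefore $0,1,\ldots,\ell$. As $\rho\to0$,
$$(W^\beta)_{0\ell}=\binom\beta\ell\rho^\ell+o(\rho^\ell),\qquad\kappa=o(\rho^\ell).$$
For $F(z)=\operatorname{Tr}W(z)^\alpha$, smoothness near the identity gives
$$F'(0)=2\alpha\kappa\,(W^\beta)_{0\ell},\qquad F''(0)=F'(0)+O(\kappa^2).$$
For small $\rho$, the derivative $(\log F)''(0)$ thus has the sign of $\binom\beta\ell$. Since $H_\alpha(W(z))$ equals $-\beta^{-1}\log F(z)$ plus a constant, it is strictly convex near zero.

Fix a small $z\ne0$, and let $A,B$ be the entrywise square roots of $W(z),W(-z)$. Both are Gaussian, and $A\odot B=W$. Take $K=A\otimes B$ and let $\pi$ swap the two coordinates, so $K^\pi=B\otimes A$. Then
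$$\log R_\alpha(K,\pi)=H_\alpha(W(z))+H_\alpha(W(-z))-2H_\alpha(W)>0.$$
Kronecker powers of $(K,\pi)$ give $R_\alpha=n^c$ for a fixed $c>0$. ∎
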